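# An Exact Energy–Bandwidth Tradeoff for Type-Based Unsourced Multiple Access with Zipf Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order and over all codes, the minimum energy needed to convey a Zipf message type over a Gaussian multiple access channel under a total variation constraint. Let $s\ge1$ be the Zipf exponent, and let $S$ be the spectral efficiency of the messages that the constraint forces the receiver to recover. The minimum energy exceeds its interference-free value by the factor $(1-2S/(2s-1))^{-1}$, and no bounded factor suffices when $S\ge s-1/2$. Gaussian codebooks, with the rare messages treated as noise, are therefore optimal at every load and every fixed signal-to-noise ratio. The main step is a converse that combines the self-similarity of the Zipf law with a leave-one-out entropy inequality, which we prove for weakly dependent summands. The same converse gives the sharp number of noisy linear measurements, over all matrices with bounded column norms, needed to locate the largest entries of a power-law vector.

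## I. Introduction

In many sensing systems, the receiver needs to know how often each message was sent, but not who sent it. Type-based unsourced multiple access (TUMA) [1] models this task by combining type-based multiple access [2] with the unsourced model of [3]. The users share a codebook, equal messages add coherently, and the receiver estimates the empirical distribution (the type) of the messages. Krishnan, Okumus, Ngo, and Durisi [4] bounded the total variation error of Gaussian codebooks and evaluated their bound on Zipf types. They gave no converse, so the energy that these types require was left open.

The obstacle is the tail of the type. A receiver that tolerates some error need not decode the rare messages, but it still hears them. The distribution of this interference is chosen by the code designer, who can exploit it. For example, take one message of multiplicity $2k$ and $k$ messages of multiplicity one, and use symbols whose digits in base $4k$ are $0$ or $1$. The digits of the popular message can be read from the noiseless sum. This gives the pre-log factor $\log2/\log(4k)$, compared with $1/(k+1)$ for decoding everything and $0$ for treating the tail as Gaussian noise. This is interference alignment in the sense of [5]. A tight converse must rule out every gain of this kind. For interference channels, such converses are known under weak-interference conditions; see, e.g., [6].

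The same obstacle appears in sparse recovery. Power-law vectors are a standard model there, and the number of measurements they need is understood up to constant factors [7], [8]. Sharp constants are known for particular random designs [9]–[11]. Lower bounds for arbitrary designs typically reveal the interfering entries to the decoder, as in the multiple-access argument of [12], or replace them with Gaussian noise [13]. Neither method captures the cost of an actual power-law tail.

*Contributions:* We find the exact asymptotic tradeoff between energy and spectral efficiency for Zipf types (Theorem 1). For the exponent $s=1$ used in [4], the result covers every fixed target error $\epsilon\in(0,1)$. We deduce it from a formula for the largest number of popular messages that any code can deliver, valid for all power laws with exponent $s>1/2$ (Theorem 2).

The achievability part uses standard tools. A constant equivalent to $s-1/2$ was derived by Zhang and Haenggi [14] as a throughput bound for one receiver architecture, successive cancellation in Poisson networks. Our contribution is the converse over all codebooks and decoders. It rests on an extension of the Artstein–Ball–Barthe–Naor inequality [15] to summands whose mutual information is small relative to the dimension (Lemma 2).

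*Notation:* Logarithms are natural, and $[x]$ is the set of positive integers not exceeding $x$. We write $|\cdot|$ for both the Euclidean norm and cardinality. For a random vector, $\|U\|=(\mathbb E|U|^2)^{1/2}$. The symbol $Z$, with any decoration, denotes an independent standard Gaussian vector in $\mathbb R^N$. We set
$$\mathcal I(U\mid G)=I(U;U+Z\mid G),\qquad \mathcal I(U)=I(U;U+Z).$$
We use the Donsker–Varadhan (DV) inequality $D(\mu\|\nu)\ge\mathbb E_\mu f-\log\mathbb E_\nu e^f$.

## II. System Model

There are $M$ messages, of which $M_{\rm a}$ are active. The active message of rank $i$, denoted $W_i$, is sent by $n_i$ users, where $n_1\ge\dots\ge n_{M_{\rm a}}$ and $\sum_i n_i=K_{\rm a}$. A codebook $c:[M]\to\mathbb R^N$ satisfies $|c(m)|^2\le NP$ for all $m$. The receiver observes
$$Y=\sum_{i=1}^{M_{\rm a}}n_i\,c(W_i)+Z. \tag{1}$$
The labels $W_1,\dots,W_{M_{\rm a}}$ are drawn uniformly without replacement from $[M]$. Some uncertainty about the labels is needed for a converse to be meaningful, and it does not affect the random-coding bound of [4]. The code may depend on $(n_i)$.

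**Definition 1 (TUMA Code).** An $(M,N,P,\epsilon)$ code consists of a codebook and a decoder that maps $Y$ to nonnegative numbers $\hat n(m)$, $m\in[M]$, with sum $K_{\rm a}$, such that $\mathbb E[\mathrm{TV}]\le\epsilon$. Here,
$$\mathrm{TV}=\frac1{K_{\rm a}}\sum_i\big(n_i-\hat n(W_i)\big)^+$$
is the total variation distance between the true and estimated types. We let $P^*$ be the infimum of the powers for which such a code exists.

We consider sequences of systems indexed by a reference rank $L\to\infty$, and we set $R=\log(M/L)$.

**Definition 2 (Power Law).** The multiplicities follow a power law with exponent $s>1/2$ if $M_{\rm a}/L\to\infty$, $M_{\rm a}\le M/2$, and, for some constant $C_0$,
$$\frac{n_{\lceil xL\rceil}}{n_L}\to x^{-s}\ \text{ for all }x>0,\qquad n_i\le C_0n_L(L/i)^s\ \text{ for all }i\ge L. \tag{2}$$

By monotonicity, the convergence in (2) is uniform on compact subsets of $(0,\infty)$. We define the spectral efficiency and the normalized energy as
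$$S=\lim\frac{LR}{N},\qquad \mathcal E=\lim\frac{NPn_L^2}{2R}. \tag{3}$$
Throughout, $S\in(0,\infty)$. Since $R\to\infty$, both $L$ and $\log M$ are $o(N)$. If $\mathcal E\in(0,\infty)$, then $PLn_L^2\to2S\mathcal E$, and the power of the tail satisfies
$$P\sum_{i>xL}n_i^2\to Q(x):=\frac{2S\mathcal E}{2s-1}\,x^{1-2s}. \tag{4}$$

## III. The Energy–Bandwidth Tradeoff for TUMA

Our main result is the following.

**Theorem 1 (Minimum Energy).** Fix $s\ge1$ and $\kappa>0$. Let $n_i$ be the integer nearest to $Ai^{-s}$, with $A$ such that $n_{M_{\rm a}}\ge1$. Given the target $\epsilon$, let $L$ be the smallest integer with $\sum_{i>L}n_i\le\epsilon K_{\rm a}$. Suppose that $L\to\infty$, $M_{\rm a}/L\to\infty$, $M_{\rm a}\le M^{1-\kappa}$, and $LR/N\to S\in(0,\infty)$. Then
$$\frac{NP^*n_L^2}{2\log(M/L)}\longrightarrow
\begin{cases}\Big(1-\dfrac{2S}{2s-1}\Big)^{-1},&S<s-\frac12,\\[2mm] \infty,&S\ge s-\frac12.\end{cases}\tag{5}$$

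For $s=1$ and fixed $\epsilon\in(0,1)$, we have $L=M_{\rm a}^{1-\epsilon+o(1)}$, so both conditions on $L$ hold whenever $M_{\rm a}\to\infty$. For $s>1$, the theorem concerns vanishing targets, $\epsilon\sim L^{1-s}/((s-1)\zeta(s))$.

Theorem 1 follows from a result on list decoding, in which the $n_i$ need not be integers.

**Theorem 2 (Number of Recoverable Messages).** Let positive reals $n_i$ follow a power law with exponent $s>1/2$, and let $S,\mathcal E\in(0,\infty)$. Let $x_*$ be the positive solution of
$$\frac{x^{2s}}{\mathcal E}+\frac{2Sx}{2s-1}=1. \tag{6}$$

(a) For all codebooks, all list decoders with $|\mathcal L(Y)|\le Le^{o(R)}$, and every fixed $b_0$,
$$\limsup\frac1L\,\mathbb E\big|\{i\le b_0L:W_i\in\mathcal L(Y)\}\big|\le x_*.$$

(b) Fix $0<x<x_*$ and $\delta>0$, and let $k=\lceil xL\rceil$. With a Gaussian random codebook and a list of size $k$, with probability $1-e^{-\Omega(N)}$,
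$$\sum_{i\le k:\ W_i\notin\mathcal L(Y)}n_i^2\le\delta Ln_L^2.$$

Setting $x_*=1$ gives the threshold for locating all but a vanishing fraction of the $L$ largest entries of a power-law vector, optimized over the measurement matrix:
$$N\sim2\log\frac ML\left(\frac1{Pn_L^2}+\frac L{2s-1}\right).$$

The idea of the converse is to remove a fraction $1/r$ of the messages and of the noise, and to measure the resulting loss of output entropy in two ways. A thinned Zipf type is a rescaled Zipf type, so the loss is at most about $sN/r$. On the other hand, if $\ell$ messages are decodable, they account for a loss of $\ell R/r$. The leave-one-out entropy inequality suggests that the rest of the output accounts for at least $N/(2r)$. This gives $\ell R\le(s-1/2)N$, and keeping track of the noise gives (6).

Two difficulties arise. First, the decoded set depends on the noise. We remove this dependence by reverse hypercontractivity, a tool used for other converses in [16]. Second, whether a message is decoded depends on the other messages. After conditioning on the decoded messages, the summands are no longer independent, so [15] does not apply. The dependent entropy power inequalities of [17], [18] compare a sum with its individual terms, whereas the sharp constant requires the leave-one-out form.

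We now state three lemmas, which are proved in the appendices. In the first two, all random variables other than the noise take finitely many values.

**Lemma 1.**

1. $\mathcal I(U)=\mathcal I(U\mid G)+I(G;U+Z)$.
2. $\mathcal I(U)\le\min\{H(U),\frac N2\log(1+\|U\|^2/N)\}$. If $U$ and $U'$ are independent, then $\mathcal I(U)\le\mathcal I(U+U')\le\mathcal I(U)+\mathcal I(U')$.
3. $|\mathcal I(U\mid G)-\mathcal I(U'\mid G)|\le\sqrt N\,\|U-U'\|$.
4. For $u\ge1$, $\ e^{2\mathcal I(\sqrt uU\mid G)/N}-1\le u\big(e^{2\mathcal I(U\mid G)/N}-1\big)$.

**Lemma 2 (Leave-One-Out Inequality).** Let $r\ge2$ and $\theta=r/(r-1)$. Let $X_1,\dots,X_r\in\mathbb R^N$ and $G$ have any joint law. Set
$$X=\sum_jX_j,\qquad X_{-j}=X-X_j,\qquad \Delta=\sum_jI\big(X_j;(X_k)_{k\ne j}\mid G\big).$$
Then, for every $t_0\in(0,1/e]$,
$$\mathcal I(X\mid G)\ge\frac1r\sum_{j=1}^r\Big[\mathcal I(\sqrt\theta X_{-j}\mid G)-t_0\|X_{-j}\|^2\Big]-(r+3)\sqrt{N\Delta}\,\log\frac1{t_0}.$$

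**Lemma 3.** Let $\rho,\eta\in(0,1)$ and $\mathbb P[Z\in\mathcal A]\ge\eta$. The probability that none of the $J$ vectors $\rho Z+\sqrt{1-\rho^2}Z'_l$, $l\in[J]$, lies in $\mathcal A$ is at most $\eta+\exp(-J\eta^{2/(1-\rho)})$.

### Proof of Theorem 2(a)

Write $Q_*=Q(x_*)$. Equation (6) is equivalent to
$$\frac{Q_*}{1+Q_*}=\frac{2Sx_*}{2s-1}. \tag{7}$$
Suppose that, along a subsequence, the expectation in (a) is at least $(x_*+3\delta)L$, where $0<\delta<x_*$. Set $v=e^{S\delta}>1$. Fix an integer $r\ge2$ and a real $b>\max\{b_0,3x_*\}$, both to be chosen at the end. These parameters stay fixed as $L\to\infty$.

*1) Reduction to Independent Messages:* Let $\mathcal K=\{i:\delta L<i\le bL\}$. Reveal $W_i$, $i\notin\mathcal K$, to the decoder. Fix a realization of these messages for which the expected number of $i\in\mathcal K$ with $W_i\in\mathcal L$ is at least $(x_*+2\delta)L$.

The remaining messages are drawn without replacement from a set $\mathcal M$ of size $M'\ge M/2$. Subtracting a known vector from $Y$, we may assume that the decoder observes $X^\circ+Z$, where
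$$X^\circ=\sum_{i\in\mathcal K}n_ic(W_i),\qquad\sum_{m\in\mathcal M}c(m)=0,\qquad\frac1{M'}\sum_{m\in\mathcal M}|c(m)|^2\le NP.$$

Split $\mathcal K$ into $q=\lceil\min\{R,\sqrt L\}\rceil$ intervals of nearly equal length. Let $g_i$ be the largest multiplicity in the interval containing $i$. By (2), both $g_i$ and $n_i$ equal $(1+o(1))n_L(L/i)^s$, uniformly on $\mathcal K$.

Let $V_i$, $i\in\mathcal K$, be i.i.d. uniform on $\mathcal M$. Generate the $W_i$ in order, taking $W_i=V_i$ if $V_i$ is still unused and a uniform unused message otherwise. Then $\mathbb P[W_i\ne V_i]\le bL/M'$. Define
$$X=\sum_{i\in\mathcal K}g_ic(V_i).$$
We claim that
$$\|X-X^\circ\|^2=o(N). \tag{8}$$
Indeed, $X^\circ-X=\sum_md_mc(m)$, where $d_m=\sum_i(n_i\mathbb 1\{W_i=m\}-g_i\mathbb 1\{V_i=m\})$. Expanding the square gives
$$\mathbb E|d|^2\le\sum_i(n_i-g_i)^2+O(L^2n_L^2/M)=o(Ln_L^2).$$
The vector $d$ is exchangeable and the codewords sum to zero. Hence, for any $m_1\neq m_2$ in $\mathcal M$,
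$$\|X-X^\circ\|^2=\big(\mathbb Ed_{m_1}^2-\mathbb Ed_{m_1}d_{m_2}\big)\sum_m|c(m)|^2\le2NP\,\mathbb E|d|^2=o(N).$$

*2) The Decodable Messages:* Let $\mathcal D$ be the set of $i\in\mathcal K$ such that $V_i=W_i$ and
$$\mathbb P\big[W_i\in\mathcal L(X^\circ+Z)\mid(W_k)_{k\in\mathcal K}\big]\ge1/R.$$
This set is independent of the noise. For large $L$,
$$\ell:=\mathbb E|\mathcal D|\ge(x_*+2\delta)L-\frac{bL}R-\frac{(bL)^2}{M'}\ge(x_*+\delta)L. \tag{9}$$

Partition $\mathcal K$ into the blocks $\mathcal K_j=\{i\in\mathcal K:i\equiv j\bmod r\}$. Let $\mathbf V_j=(V_i)_{i\in\mathcal K_j}$ and $X_j=\sum_{i\in\mathcal K_j}g_ic(V_i)$. Let $G_j$ be the unordered multiset of the pairs $(g_i,V_i)$, $i\in\mathcal D\cap\mathcal K_j$, and let $\ell_j$ be its expected size. Put $G=(G_1,\dots,G_r)$. We write $G_{-j}$ and $\mathbf V_{-j}$ for the tuples with block $j$ omitted.

The number of multisets of $k\le bL$ such pairs is at most
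$$(2eqM/k)^k\le\exp\{kR+k\log(2q)+L\}=\exp\{kR+o(N)\}. \tag{10}$$
Therefore $H(G_j)\le\ell_jR+o(N)$.

The $\mathbf V_j$ are independent. Given $\mathbf V_j$, the multiset $G_j$ is determined by a subset of $\mathcal K_j$. It follows that
$$I(\mathbf V_j,G_j;\mathbf V_{-j},G_{-j})\le H(G_j\mid\mathbf V_j)+H(G_{-j}\mid\mathbf V_{-j})\le bL.$$
This has two consequences:
$$I\big(X_j;(X_k)_{k\ne j}\mid G\big)\le bL, \tag{11}$$
$$I(G;\mathbf V_{-j})\le H(G_{-j})+bL\le(\ell-\ell_j)R+o(N). \tag{12}$$

Next, we show that a slightly less noisy output essentially reveals $G$:
$$I(G;\sqrt vX+Z)\ge\ell R-o(N). \tag{13}$$
By (8) and parts 1 and 3 of Lemma 1, it suffices to prove this with $X^\circ$ in place of $X$. Let $\rho=v^{-1/2}$ and $J=\lceil R^{1+2/(1-\rho)}\rceil$. From $\sqrt vX^\circ+Z$, form the $J$ vectors $X^\circ+\rho Z+\sqrt{1-\rho^2}Z_l'$. Decode each of them, and let $\mathcal L'$ be the union of the lists. Its size is at most some $\Lambda=Le^{o(R)}$. By Lemma 3, conditionally on the messages, each $V_i$ with $i\in\mathcal D$ belongs to $\mathcal L'$ with probability at least $1-1/R-e^{-R}$.

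Let $\tau(G,\mathcal L')$ count the pairs in $G$ whose message lies in $\mathcal L'$, so that $\mathbb E\tau\ge\ell-o(L)$. Set $\lambda=\log(M'/\Lambda)=R-o(R)$. If $\mathcal L'$ were independent of the messages, $\tau$ would be dominated by a binomial variable with $|\mathcal K|$ trials and success probability $e^{-\lambda}$. We would then have $\mathbb Ee^{\lambda\tau}\le2^{bL}$. The DV inequality thus gives $I(G;\mathcal L')\ge\lambda\,\mathbb E\tau-bL$, which proves (13).

*3) Self-Similarity:* Let $\theta=r/(r-1)$ and $X_{-j}=X-X_j$. We claim that
$$\mathcal I(\sqrt v\,\theta^sX_{-j})\ge\mathcal I(\sqrt vX)-\tfrac N2vQ(b/3)-o(N). \tag{14}$$
Let $\pi(k)=\theta k+O(1)$ be the $k$th positive integer not congruent to $j$ modulo $r$. For $\delta L<k\le bL/3$, we have $\pi(k)\in\mathcal K\setminus\mathcal K_j$ and $\theta^sg_{\pi(k)}=(1+o(1))g_k$.

The terms of $\theta^sX_{-j}$ are independent and centered. Hence those with indices $\pi(k)$ sum to a vector within $o(\sqrt N)$, in the norm $\|\cdot\|$, of
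$$X'=\sum_{\delta L<k\le bL/3}g_kc(V_{\pi(k)}).$$
By parts 2 and 3 of Lemma 1, the left side of (14) is at least $\mathcal I(\sqrt vX')-o(N)$. Now $X'$ has the law of the part of $X$ with ranks at most $bL/3$. The rest of $X$ is independent of that part and has second moment at most $NQ(b/3)+o(N)$. Part 2 of Lemma 1 gives (14).

*4) Lower Bound on an Information Increment:* Set $u=\theta^{2s-1}$ and $\Psi(t)=\mathcal I(\sqrt tX\mid G)$. Apply Lemma 2 to the vectors $\sqrt{uv}X_j$, with $t_0=1/R$. By (11), $\Delta=O(N/R)$. Also $\|X_{-j}\|^2=O(N)$, so both error terms are $o(N)$. Since $\sqrt{\theta u}=\theta^s$,
$$\begin{aligned}
\Psi(uv)&\ge\frac1r\sum_j\mathcal I(\sqrt v\,\theta^sX_{-j}\mid G)-o(N)\\
&\ge\mathcal I(\sqrt vX)-\Big(1-\frac1r\Big)\ell R-\frac N2vQ(b/3)-o(N)\\
&\ge\Psi(v)+\frac{\ell R}r-\frac N2vQ(b/3)-o(N).
\end{aligned}$$
The second line uses (12) and (14), and the third uses (13), each together with part 1 of Lemma 1. By (9),
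$$\frac2N\big(\Psi(uv)-\Psi(v)\big)\ge\frac{2S(x_*+\delta)}r-vQ(b/3)-o(1). \tag{15}$$

*5) Upper Bound on the Same Increment:* By (10), the part of $X$ with ranks at most $x_*L$ has entropy at most $x_*LR+o(N)$. The rest has second moment at most $NQ_*+o(N)$. Part 2 of Lemma 1 gives
$$\mathcal I(\sqrt vX)\le x_*LR+\tfrac N2\log(1+vQ_*)+o(N).$$
Subtract (13), and use (9) and $v=e^{S\delta}$. For large $L$,
$$\tfrac2N\Psi(v)\le\log(1+vQ_*)-2S\delta+o(1)\le\log(1+Q_*).$$
Part 4 of Lemma 1 and (7) now give
$$\frac2N\big(\Psi(uv)-\Psi(v)\big)\le\log\Big(1+(u-1)\big(1-e^{-2\Psi(v)/N}\big)\Big)\le(u-1)\frac{2Sx_*}{2s-1}. \tag{16}$$

Combining (15) and (16) and letting $L\to\infty$, we obtain
$$x_*+\delta\le\frac{r(u-1)}{2s-1}\,x_*+\frac{rv}{2S}\,Q(b/3).$$
As $r\to\infty$, we have $r(u-1)\to2s-1$. Choose $r$ so that the first term on the right is less than $x_*+\delta/2$. Then choose $b$ so that the second term is less than $\delta/2$. This is a contradiction. ∎

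### Proof of Theorem 2(b)

*1) Codebook Generation:* Draw the codewords independently from $\mathcal N(0,P'\mathrm I_N)$. Here $P'/P<1$ is a constant so close to one that $x<x_*$ still holds when $x_*$ is computed with $P'$. As in [3], [4], a user whose codeword violates the power constraint sends zero. This changes the output with probability at most $Me^{-\Omega(N)}=e^{-\Omega(N)}$, so we may ignore it. We write $P$ for $P'$. We also relabel the messages so that $W_i=i$, and we set $n_m=0$ for $m>M_{\rm a}$.

*2) Decoder:* For $\mathcal T\subseteq[M]$, let $Nd(\mathcal T)$ be the squared distance from $Y$ to the span of $\{c(m):m\in\mathcal T\}$. The decoder outputs a set of size $k$ that minimizes $d$. This is the subspace decoder analyzed in [19].

*3) Error Analysis:* Let $\sigma^2(\mathcal A)=1+P\sum_{m\notin\mathcal A}n_m^2$. Let $\Pi_{\mathcal A}$ be the projection orthogonal to the codewords indexed by $\mathcal A$. Fix $\xi\in(0,0.1)$ and a large $b>x$. With probability $1-e^{-\Omega(N)}$, the following three statements hold for all $\mathcal A\subseteq[bL]$ and $\mathcal B\subseteq[M]\setminus[bL]$ with $|\mathcal A|+|\mathcal B|=k$.

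(i) $e^{-\xi}\le|\Pi_{\mathcal A}Y|^2/(N\sigma^2(\mathcal A))\le e^\xi$.

Indeed, the ratio is distributed as $\chi^2_{N-|\mathcal A|}/N$, and there are at most $2^{bL}=e^{o(N)}$ sets $\mathcal A$.

(ii) $|\sum_{m\in\mathcal B}n_mc(m)|\le\xi\sqrt N$.

Indeed, the coordinates of this Gaussian vector have variance at most $2S\mathcal Exb^{-2s}+o(1)$. There are at most $e^{(Sx+o(1))N}$ sets $\mathcal B$, so the union bound succeeds for large $b$.

(iii) $Nd(\mathcal A\cup\mathcal B)\ge y|F|^2$, where $F=\Pi_{\mathcal A}(Y-\sum_{m\in\mathcal B}n_mc(m))$ and $y=e^{-2|\mathcal B|R/N-\xi}$.

This is trivial if $\mathcal B$ is empty. Otherwise, the codewords in $\mathcal B$ are independent of $(F,\Pi_{\mathcal A})$. Hence $Nd(\mathcal A\cup\mathcal B)/|F|^2$ has the $\mathrm{Beta}(\alpha,|\mathcal B|/2)$ law, with $\alpha=(N-k)/2$. This law stochastically dominates $\mathrm{Beta}(\alpha,k)$, so the failure probability is at most
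$$\binom{\alpha+k-1}{k-1}y^\alpha=e^{-|\mathcal B|R-\xi N/2+o(N)}.$$
For each value of $|\mathcal B|$, there are at most $e^{|\mathcal B|R+o(N)}$ pairs $(\mathcal A,\mathcal B)$, which proves (iii).

Let the decoded set be $\mathcal A\cup\mathcal B$. By (i), (ii), and $\sigma^2\ge1$, we have $|F|^2\ge e^{-4\xi}N\sigma^2(\mathcal A)$. Also $d(\mathcal A\cup\mathcal B)\le d([k])\le e^\xi\sigma^2([k])$. With (iii), this yields
$$\log\sigma^2(\mathcal A)+\frac{2|\mathcal A|R}N\le\log\sigma^2([k])+\frac{2kR}N+6\xi. \tag{17}$$

The function $z\mapsto\log(1+Q(z))+2Sz$ tends to infinity at zero. By (6), it is strictly decreasing on $(0,x_*]$. Since $\sigma^2(\mathcal A)\ge\sigma^2([|\mathcal A|])$, equations (4) and (17) imply that, for large $L$,
$$|\mathcal A|\ge k-\omega L,\qquad\sigma^2(\mathcal A)\le\sigma^2([k])+\omega,$$
where $\omega=\omega(\xi)\to0$ as $\xi\to0$. Because $|\mathcal A|\le k$,
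$$P\sum_{i\in[k]\setminus\mathcal A}(n_i^2-n_k^2)\le\sigma^2(\mathcal A)-\sigma^2([k])\le\omega.$$
For $i\le(1-\sqrt\omega)k$ and large $L$, (2) gives $n_i^2-n_k^2\ge\sqrt\omega\,n_i^2$. The other ranks in $[k]$ have total power $O(\sqrt\omega)$. Hence $P\sum_{i\in[k]\setminus\mathcal A}n_i^2=O(\sqrt\omega)$. Taking $\xi$ small completes the proof. ∎

### Proof of Theorem 1

The rounded Zipf multiplicities satisfy Definition 2. Fix $\mathcal E\in(0,\infty)$ and set $P=2\mathcal ER/(Nn_L^2)$. By (6), $x_*>1$ if $\mathcal E$ exceeds the right side of (5), and $x_*<1$ if $\mathcal E$ is below it. It suffices to show that codes eventually exist in the first case and eventually do not exist in the second.

*1) Achievability:* Choose $1<x<x_*$ and let $k=\lceil xL\rceil$. Reserve $N_2=\lceil N/\sqrt R\rceil$ channel uses, and apply Theorem 2(b) to the others to obtain a list $\mathcal T$. On the success event, $\sigma^2(\mathcal T)=O(1)$. Moreover, the missed ranks in $[k]$ have total multiplicity at most $\delta Ln_L^2/n_k=O(\delta)Ln_L$.

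On the reserved channel uses, employ an independent Gaussian codebook, and estimate the multiplicities on $\mathcal T$ by least squares. Given $\mathcal T$, the expected squared error is
$$\frac{k\,\sigma^2(\mathcal T)}{P'(N_2-k-1)}=o(Ln_L^2).$$
Project the estimate onto the nonnegative vectors on $\mathcal T$ with sum at most $K_{\rm a}$. This does not increase the squared error, so the expected $\ell_1$ error is $o(Ln_L)$. Assign the remaining mass arbitrarily.

The failure events contribute at most $K_{\rm a}e^{-\Omega(N)}=o(n_L)$, because $K_{\rm a}/n_L$ is at most polynomial in $M$. Therefore
$$K_{\rm a}\mathbb E[\mathrm{TV}]\le\sum_{i>k}n_i+(O(\delta)+o(1))Ln_L\le\epsilon K_{\rm a}-\big((x-1)x^{-s}-O(\delta)-o(1)\big)Ln_L.$$
For small $\delta$, the right side is below $\epsilon K_{\rm a}$. Some deterministic codebook does at least as well as the average.

*2) Converse:* Let $x_*<1$, and suppose that codes exist along a subsequence. Since $s\ge1$ and $R\ge\kappa\log M$,
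$$\epsilon K_{\rm a}<\sum_{i\ge L}n_i=O(Ln_LR). \tag{18}$$
The total amount by which $\hat n$ overestimates the multiplicities equals $K_{\rm a}\mathrm{TV}$.

Fix $\delta>0$ and $b>1$, and let $\mathcal L=\{m:\hat n(m)\ge\delta n_L\}$. Only $O(L)$ messages have multiplicity above $\delta n_L/2$. Every other member of $\mathcal L$ is overestimated by at least $\delta n_L/2$. By (18), $\mathbb E|\mathcal L|=O(LR)$. Replace $\mathcal L$ by the empty list when its size exceeds $LR^2$, which happens with probability $o(1)$. Theorem 2(a) then shows that the set $\mathcal H=\{i\le bL:\hat n(W_i)\ge\delta n_L\}$ satisfies $\mathbb E|\mathcal H|\le(x_*+o(1))L$.

By monotonicity, $\sum_{i\in\mathcal H}n_i\le\sum_{i\le L}n_i-(L-|\mathcal H|)n_L$. Consequently,
$$K_{\rm a}\mathbb E[\mathrm{TV}]\ge\sum_{i>L}n_i+(1-x_*-\delta b-o(1))Ln_L-\sum_{i>bL}\mathbb E\min\{n_i,\hat n(W_i)\}. \tag{19}$$

It remains to bound the last sum. Let $W'$ be a uniformly chosen inactive message, so that $\mathbb E\hat n(W')\le2\epsilon K_{\rm a}/M$. Given $(W_k)_{k\ne i}$, the messages $W_i$ and $W'$ have the same uniform law. Changing $W_i$ moves the mean of $Y$ by at most $2n_i\sqrt{NP}$. By convexity, the relative entropy of the law of $(W_i,Y)$ with respect to that of $(W',Y)$ is at most $2n_i^2NP$.

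Apply the DV inequality to the function $\lambda\min\{1,\hat n(w)/n_i\}$, and use $e^{\lambda z}\le1+ze^\lambda$ for $z\in[0,1]$. This gives
$$\lambda\,\mathbb E\min\{n_i,\hat n(W_i)\}\le2n_i^3NP+2e^\lambda\epsilon K_{\rm a}/M.$$
Take $\lambda=\frac12\log(M/M_{\rm a})\ge\kappa R/2$ and sum over $i>bL$. By (2) and (18), the last sum in (19) is at most $(Cb^{1-3s}+o(1))Ln_L$, with $C$ independent of $b$.

Choose $b$ large and then $\delta$ small. The right side of (19) eventually exceeds $\sum_{i\ge L}n_i>\epsilon K_{\rm a}$, which is a contradiction. ∎

**Remark.** Theorem 1 also holds if the users randomize independently, for instance by staying silent at random in order to thin the tail. Let $c(m)$ be the mean codeword, and let $X^\circ$ be the signal actually sent by the ranks in $\mathcal K$. The fluctuation adds a term of second moment at most $NP\sum_{i\in\mathcal K}n_i=O(N/n_L)=o(N)$, so (8) remains true. In Steps 1 and 2 of the proof of Theorem 2(a), condition on the private randomness together with the messages. The relative entropy bound following (19) still holds by convexity, and nothing else changes.

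## IV. Numerical Results

The table gives the right side of (5) in dB. This is the unavoidable energy penalty caused by the undecoded tail.

| $S$ (nats per channel use) | 0.1 | 0.2 | 0.3 | 0.4 | 0.45 | 0.5 |
|---|---|---|---|---|---|---|
| $s=1$ | 0.97 | 2.22 | 3.98 | 6.99 | 10.00 | $\infty$ |
| $s=1.5$ | 0.46 | 0.97 | 1.55 | 2.22 | 2.60 | 3.01 |
| $s=2$ | 0.30 | 0.62 | 0.97 | 1.35 | 1.55 | 1.76 |

The usual multiple-access converse gives 0 dB for every entry. That argument reveals all ranks outside $(yL,L]$ and applies Fano's inequality, which yields
$$2S(1-y)\le\log\Big(1+2S\mathcal E\int_y^1t^{-2s}\,dt\Big),\qquad 0<y<1.$$
Since $t^{-2s}\ge e^{2s(1-t)}$, these conditions hold with $\mathcal E=1$ for all $S\le s$. They therefore miss both the penalty and its divergence at $S=s-1/2$.

For a sense of scale, take $s=1$ and the values $N=38400$ and $M=2^{128}$ of [4]. The choice $L=100$ corresponds to $S\approx0.22$ and a penalty of about 2.5 dB, while $S=1/2$ corresponds to $L\approx230$. These figures evaluate the limit formula for a long tail, $M_{\rm a}\gg L$. They are not finite-blocklength bounds.

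## V. Conclusion

We determined the first-order minimum energy of TUMA for Zipf types. For these types, no codebook improves on a Gaussian codebook with the rare messages treated as noise. The largest spectral efficiency attainable with bounded normalized energy is $s-1/2$ nats per channel use.

The result requires $1\ll L\ll M_{\rm a}$. It does not cover the short tails in the numerical examples of [4], where $L$ is comparable to $M_{\rm a}$. The exact tradeoff in that regime, and for types without self-similarity, is not settled here.

## Appendix A: Proof of Lemma 1

Part 1 is the chain rule applied to $I(U,G;U+Z)=\mathcal I(U)$.

The first bound in part 2 is standard. The other two follow from
$$\mathcal I(U+U')-\mathcal I(U)=I(U';U+U'+Z)\in[0,\mathcal I(U')].$$

Part 3 is a form of the Wasserstein continuity of entropy [20]. Condition on $G$, set $U_t=(1-t)U+tU'$, and let $p_t$ be the density of $U_t+Z$, which is a finite Gaussian mixture. Since $-\nabla\log p_t(y)=\mathbb E[Z\mid U_t+Z=y]$,
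$$\frac d{dt}h(U_t+Z)=\mathbb E\big[\mathbb E[Z\mid U_t+Z]\cdot(U'-U)\big].$$
The right side is at most $\sqrt N\|U-U'\|$ in absolute value. Integrate over $t$, and average over $G$ using Jensen's inequality.

For part 4, note that $U+Z$ has the law of $u^{-1/2}(\sqrt uU+Z')+\sqrt{1-1/u}\,Z''$. For each value of $G$, the entropy power inequality gives
$$\tfrac2N\mathcal I(U)\ge\log\big(u^{-1}e^{2\mathcal I(\sqrt uU)/N}+1-u^{-1}\big).$$
The right side is convex in $\mathcal I(\sqrt uU)$, so the inequality is preserved by averaging over $G$. ∎

## Appendix B: Proof of Lemma 2

For independent summands, the inequality follows from a projection identity and a variance drop inequality [15], [21], [22]. We prove approximate versions of both. Information inequalities have been used in place of the variance drop, in the independent case, in [23], [24].

By concavity of the square root, it suffices to treat constant $G$. Let $\Delta_j=I(X_j;(X_k)_{k\ne j})$. For $t\in(0,1]$, put $B_k=\sqrt{rt}X_k+Z_k$ and $B=\sum_kB_k$. Define
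$$\varphi=\mathbb E[Z_k\mid B],\qquad\psi_j=\mathbb E[Z_k\mid B-B_j],\qquad\hat\psi_j=\mathbb E[Z_k\mid B-B_j,X_j],$$
where $k\ne j$. By symmetry, the choice of $k$ is immaterial. Let $\psi=\frac1r\sum_j\psi_j$. Each of these vectors has norm at most $\sqrt N$.

Set
$$f(t)=\mathcal I(\sqrt tX),\qquad f_j(t)=\mathcal I(\sqrt{\theta t}X_{-j}),\qquad \hat f_j(t)=\mathcal I(\sqrt{\theta t}X_{-j}\mid X_j).$$
The I-MMSE relation [25] states that $\frac d{dt}\mathcal I(\sqrt tU)=\frac12\|U-\mathbb E[U\mid\sqrt tU+Z]\|^2$ whenever $\|U\|<\infty$. Expressing the estimation errors in terms of the noise, we obtain
$$2tf'=N-r\|\varphi\|^2,\quad2tf_j'=N-(r-1)\|\psi_j\|^2,\quad2t\hat f_j'=N-(r-1)\|\hat\psi_j\|^2. \tag{20}$$

*1) Approximate Projection:* The noise $Z_j$ is independent of $(Z_k,B-B_j,X_j)$, and $B$ is a function of $(B-B_j,X_j,Z_j)$. Hence $\mathbb E[\hat\psi_j\mid B]=\varphi$. With $\beta(t)^2=\frac1r\sum_j\|\hat\psi_j-\psi_j\|^2$, it follows that $\|\varphi\|\le\|\psi\|+\beta$. Thus
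$$\|\varphi\|^2\le\|\psi\|^2+2\sqrt N\beta. \tag{21}$$
Moreover, $\|\hat\psi_j-\psi_j\|^2=\|\hat\psi_j\|^2-\|\psi_j\|^2$. Also $f_j(1)-\hat f_j(1)\le\Delta_j$, by part 1 of Lemma 1 and data processing. Therefore (20) gives
$$\int_0^1\beta(t)^2\,\frac{dt}t\le\frac{2\Delta}{r(r-1)}\le\Delta. \tag{22}$$

*2) Approximate Efron–Stein Inequality:* Write $\mathbf B=(B_1,\dots,B_r)$, and let $\mathbb E_j$ denote conditional expectation given $\mathbf B_{-j}=(B_k)_{k\ne j}$. We claim that
$$\|\psi\|^2\le\sum_j\|\psi-\mathbb E_j\psi\|^2+3\sqrt{N\Delta}. \tag{23}$$

For $\eta>0$, let $U=\sqrt\eta\,\psi+Z_0$ and $\mu=\mathbb E[\psi\mid U]$. The vector $\psi$ is an average of conditional expectations of standard Gaussian vectors. By Jensen's inequality, $\mathbb Ee^{w\cdot\psi}\le e^{|w|^2/2}$ for every $w\in\mathbb R^N$. The DV inequality with the test function $\mu\cdot\psi-|\mu|^2/2$ therefore gives
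$$\tfrac12\|\mu\|^2\le I(U;\psi)\le\tfrac12\eta N.$$
By the I-MMSE relation and the monotonicity of the estimation error,
$$I(U;\mathbf B)=I(U;\psi)\ge\tfrac\eta2\big(\|\psi\|^2-\|\mu\|^2\big)\ge\tfrac\eta2\big(\|\psi\|^2-\eta N\big).$$

In the other direction, the chain rule gives
$$I(U;\mathbf B)\le\sum_jI(B_j;U,\mathbf B_{-j})\le\sum_j\big[\Delta_j+I(U;B_j\mid\mathbf B_{-j})\big]\le\Delta+\frac\eta2\sum_j\|\psi-\mathbb E_j\psi\|^2.$$
The last step bounds the information through a Gaussian channel by half the conditional input variance. Comparing the two bounds proves (23) with the error term $\eta N+2\Delta/\eta$. The infimum of this term over $\eta$ is $\sqrt{8N\Delta}\le3\sqrt{N\Delta}$.

*3) Variance Drop and Integration:* Inequality (23) is equivalent to
$$\sum_j\|\mathbb E_j\psi\|^2\le(r-1)\|\psi\|^2+3\sqrt{N\Delta}.$$
Since $\psi_j$ is a function of $\mathbf B_{-j}$,
$$\|\psi\|^2=\frac1r\sum_j\mathbb E[(\mathbb E_j\psi)\cdot\psi_j]\le\frac1r\sum_j\Big(\frac\theta2\|\mathbb E_j\psi\|^2+\frac1{2\theta}\|\psi_j\|^2\Big).$$
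Combining these two inequalities and using $\theta\le2$, we obtain
$$r\|\psi\|^2\le\frac{r-1}r\sum_j\|\psi_j\|^2+6\sqrt{N\Delta}.$$
With (20) and (21), this yields
$$f'(t)-\frac1r\sum_jf_j'(t)\ge-\frac{3\sqrt{N\Delta}+r\sqrt N\beta(t)}t.$$
Integrate over $[t_0,1]$. By (22) and the Cauchy–Schwarz inequality,
$$\int_{t_0}^1\beta(t)\,\frac{dt}t\le\sqrt{\Delta\log(1/t_0)}\le\sqrt\Delta\,\log(1/t_0).$$
Finally, $f(t_0)\ge0$ and $f_j(t_0)\le\theta t_0\|X_{-j}\|^2/2\le t_0\|X_{-j}\|^2$. The lemma follows. ∎

## Appendix C: Proof of Lemma 3

Let $\tilde Z=\rho Z+\sqrt{1-\rho^2}Z_1'$. Borell's reverse hypercontractive inequality [26], [27], with both exponents equal to $1-\rho$, states that
$$\mathbb P[Z\in\mathcal B,\tilde Z\in\mathcal A]\ge\big(\mathbb P[Z\in\mathcal B]\,\mathbb P[Z\in\mathcal A]\big)^{1/(1-\rho)}$$
for all Borel sets $\mathcal A$ and $\mathcal B$.

Take $\mathcal B=\{z:\mathbb P[\tilde Z\in\mathcal A\mid Z=z]<\eta^{2/(1-\rho)}\}$. The left side is then less than $\eta^{2/(1-\rho)}$, so $\mathbb P[Z\in\mathcal B]<\eta$. Given $Z=z\notin\mathcal B$, the $J$ trials are independent, and they all fail with probability at most $\exp(-J\eta^{2/(1-\rho)})$. ∎

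## References

[1] K.-H. Ngo, D. P. Krishnan, K. Okumus, G. Durisi, and E. G. Ström, "Type-based unsourced multiple access," in *Proc. IEEE SPAWC*, 2024.

[2] G. Mergen and L. Tong, "Type based estimation over multiaccess channels," *IEEE Trans. Signal Process.*, 2006.

[3] Y. Polyanskiy, "A perspective on massive random-access," in *Proc. IEEE ISIT*, 2017.

[4] D. P. Krishnan, K. Okumus, K.-H. Ngo, and G. Durisi, "An achievability bound for type-based unsourced multiple access," in *Proc. IEEE ISIT*, 2025.

[5] G. Bresler, A. Parekh, and D. Tse, "The approximate capacity of the many-to-one and one-to-many Gaussian interference channels," *IEEE Trans. Inf. Theory*, 2010.

[6] V. S. Annapureddy and V. V. Veeravalli, "Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region," *IEEE Trans. Inf. Theory*, 2009.

[7] E. J. Candès and T. Tao, "Near-optimal signal recovery from random projections: Universal encoding strategies?" *IEEE Trans. Inf. Theory*, 2006.

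[8] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, 2006.

[9] D. Donoho, I. Johnstone, A. Maleki, and A. Montanari, "Compressed sensing over $\ell_p$-balls: Minimax mean square error," arXiv:1103.1943, 2011.

[10] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," *IEEE Trans. Inf. Theory*, 2017.

[11] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," arXiv:1903.05046, 2019.

[12] Y. Jin, Y.-H. Kim, and B. D. Rao, "Limits on support recovery of sparse signals via multiple-access communication techniques," *IEEE Trans. Inf. Theory*, 2011.

[13] E. Price and D. P. Woodruff, "$(1+\epsilon)$-approximate sparse recovery," in *Proc. IEEE FOCS*, 2011.

[14] X. Zhang and M. Haenggi, "The performance of successive interference cancellation in random wireless networks," *IEEE Trans. Inf. Theory*, 2014.

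[15] S. Artstein, K. Ball, F. Barthe, and A. Naor, "Solution of Shannon's problem on the monotonicity of entropy," *J. Amer. Math. Soc.*, 2004.

[16] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, 2019.

[17] O. Johnson, "A conditional entropy power inequality for dependent variables," *IEEE Trans. Inf. Theory*, 2004.

[18] M. Madiman, J. Melbourne, and C. Roberto, "A quantitative entropy power inequality for dependent random vectors," arXiv:2512.19002, 2025.

[19] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Inf. Theory*, 2009.

[20] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[21] M. Madiman and A. Barron, "Generalized entropy power inequalities and monotonicity properties of information," *IEEE Trans. Inf. Theory*, 2007.

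[22] A. M. Tulino and S. Verdú, "Monotonic decrease of the non-Gaussianness of the sum of independent random variables: A simple proof," *IEEE Trans. Inf. Theory*, 2006.

[23] S. Kamath and C. Nair, "The strong data processing constant for sums of i.i.d. random variables," in *Proc. IEEE ISIT*, 2015.

[24] C. W. Lau, C. Nair, and D. Ng, "A mutual information inequality and some applications," in *Proc. IEEE ISIT*, 2022.

[25] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[26] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, 1982.

[27] E. Mossel, R. O'Donnell, O. Regev, J. E. Steif, and B. Sudakov, "Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality," *Israel J. Math.*, 2006.
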